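# Optimal PAC-Bayes Bounds for the Variance of the Gibbs Classifier, with Voters from VC Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The C-bound controls the risk of a weighted majority vote through the mean and the variance of the error of its Gibbs classifier. We determine, up to a universal constant, the worst-case gap between this variance and its empirical value, uniformly over all posteriors. With $m$ examples, the true and empirical standard deviations differ by $O(\sqrt{K\ln(e+m/K)/m})$, and the logarithm shrinks as the variance grows. The complexity $K$ may be the usual Kullback-Leibler divergence. It may also be the VC dimension of the voters, with no prior at all, or a combination of the two. We deduce an estimate of the C-bound, a risk bound for the majority vote, and a matching lower bound for the variance and the C-bound.

## 1 Introduction

The PAC-Bayes theorem [1] bounds the average risk of the voters in a majority vote. Lacasse, Laviolette, Marchand, Germain and Usunier [2] showed that the vote is much better than this average when the weight $W_Q$ of the erring voters has a small variance. Their inequality is now called the C-bound. They made it usable by bounding that variance from the training data, uniformly over the posteriors $Q$.

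Their estimates and the later refinements [3, 4, 5] apply a PAC-Bayes theorem to pairs of voters, which has two costs. First, when the voters are weak, the variance is estimated with an error of order $\sqrt{\mathrm{KL}(Q\|P)/m}$, however small it is. Second, the divergence may be infinite for voters as simple as decision stumps with real thresholds. For thresholds, this difficulty is inherent in the PAC-Bayes theorem [6].

This paper removes both costs. Let $\sigma_Q$ and $\widehat\sigma_Q$ be the true and empirical standard deviations of $W_Q$. We prove that, with probability at least $1-\delta$, every $Q$ satisfies

$$|\sigma_Q-\widehat\sigma_Q|\;\le\;c\,\sqrt{\frac1m\left[K_Q\ln\Big(e+\frac{1}{\widehat\sigma_Q^2+K_Q/m}\Big)+\ln\frac1\delta\right]}\,. \tag{1}$$

One may take $K_Q=1+\mathrm{KL}(Q\|P)$, or $K_Q=1+d$ for a class of VC dimension $d$. Definition 2 gives the general form. In both cases, (1) is optimal up to the constant $c$.

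The closest earlier results come from outside the PAC-Bayes literature. The bounds of Srebro, Sridharan and Tewari [7] for smooth losses give an inequality of this type with complexity $d\ln^3m$. Burstein, Iosevich and Krause [8], improving on Haviv and Regev [9], recently obtained the sharp logarithm for second moments over finite flat orthogonal dictionaries, at fixed relative accuracy. Their *entropic descent* is one of our tools. It pays for the logarithm of the size of the dictionary, so applying it to the traces of a VC class would lead to $d\ln^2(m/d)$. The main step of this paper is to avoid that second logarithm.

Sharp margin bounds are also known, for finite classes [10] and for VC classes when no training example has a small margin [11]. They concern one scale of the margin, whereas the variance adds up all scales. Both follow from our main theorem, up to constants.

## 2 Basic Definitions

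Examples $z=(\mathbf x,y)\in\mathcal X\times\{-1,+1\}$ are drawn from an unknown distribution $D$, and $S\sim D^m$ is the training set. A posterior $Q$ over binary classifiers defines a majority vote $B_Q$, a Gibbs classifier $G_Q$, and the function

$$W_Q(\mathbf x,y)\stackrel{\rm def}{=}\mathop{\mathbf E}_{h\sim Q}I(h(\mathbf x)\ne y).$$

The risks $R(G_Q)$ and $R_S(G_Q)$ are the means of $W_Q$ under $D$ and on $S$. Moreover, $R(B_Q)\le\Pr_D(W_Q\ge1/2)$. We write $\|f\|_D$ and $\|f\|_S$ for the root mean square of $f$ under $D$ and on $S$, and we put

$$\sigma_Q\stackrel{\rm def}{=}\sqrt{\mathbf{Var}(W_Q)}=\min_{t\in[0,1]}\|W_Q-t\|_D,\qquad \tau_Q\stackrel{\rm def}{=}\|W_Q-\tfrac12\|_D,\qquad C_Q\stackrel{\rm def}{=}\frac{\sigma_Q^2}{\tau_Q^2},$$

with $0/0=1$. The same formulas on $S$ define $\widehat\sigma_Q$, $\widehat\tau_Q$ and $\widehat C_Q$.

**Theorem 1** *(C-bound [2]) If $R(G_Q)<1/2$, then $R(B_Q)\le C_Q$.*

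The expected disagreement of two voters is $1/2-2\tau_Q^2$. Boosting tends to push it towards $1/2$, so the denominator of $C_Q$ is small. An error $\sqrt{\mathrm{KL}(Q\|P)/m}$ on the variance is then harmless only if $m\gg\mathrm{KL}(Q\|P)/\tau_Q^4$. Lacasse et al. identify the degradation at small $\tau_Q$ as the main drawback of their approach.

We allow the prior to weigh whole families of voters.

**Definition 2** Let $(\mathcal H_\omega)_{\omega\in\Omega}$ be nonempty families of classifiers, where $\mathcal H_\omega$ has VC dimension at most $d_\omega<\infty$. Let $P$ be a prior on $\Omega$. Both are fixed before $S$ is drawn. A *posterior* is a distribution $Q$ on pairs $(\omega,h)$ with $h\in\mathcal H_\omega$. If $Q_\Omega$ is its marginal on $\Omega$, its *complexity* is

$$K_Q\stackrel{\rm def}{=}1+\mathop{\mathbf E}_{\omega\sim Q_\Omega}d_\omega+\mathrm{KL}(Q_\Omega\|P).$$

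Singleton families give the setting of [2], with $K_Q=1+\mathrm{KL}(Q\|P)$. A single family gives $K_Q=1+d$. For decision stumps, $\omega$ can specify the attribute and the orientation. Then $K_Q=2+\mathrm{KL}(Q_\Omega\|P)$, whatever the thresholds are. Averaged complexities of families were used for margin bounds in [12, 13], and PAC-Bayes arguments were combined with chaining in [14].

We consider only posteriors with $K_Q<\infty$ and make the usual measurability assumptions. The notation $a\lesssim b$ means $a\le cb$ for a universal constant $c$. For a random object $U$, $\mathrm{KL}(U\|\Pi)$ is the divergence of its law from $\Pi$.

We use five standard facts. In them, $\mathcal A$ is a class of subsets of a finite set, of VC dimension at most $d$, and the $\varepsilon_z$ are independent uniform signs.

* **(F1)** (Sauer's lemma.) For $0<K\le k$, the class $\mathcal A$ has at most $\sum_{j\le d}\binom kj\le(k/K)^de^K$ traces on $k$ points.
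* **(F2)** [15] Suppose that a class has at most $\Gamma$ traces on any $2k$ points, and draw $k$ points independently from $\nu$. For $u\ge8/k$, the probability that they miss a member of $\nu$-measure greater than $u$ is at most $2\Gamma2^{-ku/2}$. Hence the largest measure of a missed member has expectation $\lesssim(1+\ln\Gamma)/k$.
* **(F3)** [16] For every probability $\mu$ and $\gamma\in(0,1]$, the class $\mathcal A$ has a $\gamma$-cover for the distance $\mu(A\triangle A')$ of size at most $e(d+1)(2e/\gamma)^d$. By chaining [17], $\mathbf E\max_{A\in\mathcal A}\sum_{z\in A\cap U}\varepsilon_z\lesssim\sqrt{d|U|}$ for every set $U$.
* **(F4)** (Contraction [17].) If $\varphi$ is $\kappa$-Lipschitz and $T$ is a bounded set of vectors, then $\mathbf E\sup_{a\in T}\sum_z\varepsilon_z\varphi(a_z)\le\kappa\,\mathbf E\sup_{a\in T}\sum_z\varepsilon_za_z$.
* **(F5)** (Concentration [17].) Let $Y=\sup_{a\in T}\sum_z\varepsilon_za_z$, where $\|a\|_2\le\varrho$ on $T$. Then $\Pr(Y>\mathbf EY+\varrho u)\le e^{-u^2/8}$ for $u\geq0$. We call $Y$ a *supremum of radius $\varrho$*.

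## 3 A Description of the Level Sets of $W_Q$ that Costs a Single Logarithm

In this section we fix $m$ examples, indexed by a set $Z$. We identify a voter with the subset of $Z$ on which it errs, and a set with its indicator. Thus $\mathcal H_\omega$ becomes a class of subsets of $Z$ of VC dimension at most $d_\omega$. For $K\ge1$, let $\mathcal Q_K=\{Q:K_Q\le K\}$.

We want to approximate the level sets of $W_Q$ at many accuracies with one shared budget. The cost of an approximation is its divergence from a reference distribution that does not depend on $Q$. The construction has three parts:

1. Each voter is replaced by a chain of approximations, which are accurate under a chosen measure $\nu$.
2. The mean of each link of the chain is learned by an entropic descent. Late links have a small variance, which makes them cheap.
3. The approximations may be poor where $\nu$ has little mass, so a filter removes those points.

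The descent uses the following lemma. The idea of charging the updates at all accuracies to one potential is from [8]. We need a form that is sensitive to the variance.

**Lemma 3** *Let $Q'$ and $\widetilde Q$ be distributions on subsets $A$ of $Z$, with $\mathrm{KL}(Q'\|\widetilde Q)<\infty$. Put $p(z)=Q'(z\in A)$ and $\widetilde p(z)=\widetilde Q(z\in A)$. Given $\eta\in(0,1]$ and $v>0$, call $z$ wrong if*

$$|p(z)-\widetilde p(z)|>\eta\,(\widetilde p(z)+v).$$

*An update at a wrong point $z$ multiplies $\widetilde Q(A)$ by $e^{\pm\eta A(z)}$, with the sign of $p(z)-\widetilde p(z)$, and normalizes. It decreases $\mathrm{KL}(Q'\|\widetilde Q)$ by at least $\eta^2v$.*

**Proof.** Since $e^{\pm\eta}-1\le\pm\eta+\eta^2$, the decrease is

$$\pm\eta p(z)-\ln\big(1+\widetilde p(z)(e^{\pm\eta}-1)\big)\ge\eta|p(z)-\widetilde p(z)|-\eta^2\widetilde p(z)\ge\eta^2v.\qquad\blacksquare$$

The filter is a boosting procedure with the logistic potential, as in [18]. Its cost is about $1/\alpha$ at accuracy $\alpha$, which is much less than $1/\alpha^2$.

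**Lemma 4** *Fix $V\subseteq Z$, $\alpha\in(0,1]$, $\lambda\ge1$, and nonempty classes $\mathcal G_\omega\subseteq\{h\triangle h':h,h'\in\mathcal H_\omega\}$. There is a distribution $\Pi$ on subsets of $V$ with the following property. Let $Q\in\mathcal Q_K$, and let $Q'$ be a distribution on pairs $(\omega,A)$, $A\in\mathcal G_\omega$, with marginal $Q_\Omega$. Put $\Lambda=\{z\in V:Q'(z\in A)\le\alpha/4\}$. Then there is a random set $U\subseteq V$ such that*

* *(i) $\mathrm{KL}(U\|\Pi)\lesssim K\lambda\,\alpha^{-1}\ln(e/\alpha)$;*
* *(ii) $\mathbf E\,\nu(V\setminus U)\le\frac{128}{\alpha}\,\mathbf E_{\omega\sim Q_\Omega}\max_{A\in\mathcal G_\omega}\nu(A)$ for every probability $\nu$ on $Z$;*
* *(iii) $\mathbf E|U\setminus\Lambda|\le me^{-\lambda}+\alpha^4|\Lambda|$.*

**Proof.** Assume $V\neq\emptyset$. Let $\beta=\alpha/32$, $\gamma=\alpha^5/64$ and $k=\lceil3\lambda/\beta\rceil\le128\lambda/\alpha$. We draw sets $A_1,\dots,A_k$ in turn. After $t$ draws, define for $z\in V$

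$$X_t(z)=-\lambda+\beta t-\sum_{u\le t}A_u(z),\qquad w_t(z)=\frac{e^{X_t(z)}}{1+e^{X_t(z)}},$$

and view $w_t$ as a measure on $V$. For each $\omega$, choose by a fixed rule a smallest set $\mathcal N_{\omega,t}\subseteq\mathcal G_\omega$ that covers $\mathcal G_\omega$ within $w_t$-distance $\gamma w_t(V)$. Pairs from a $(\gamma/4)$-cover of $\mathcal H_\omega$ give balls of relative radius $\gamma/2$ that cover $\mathcal G_\omega$. Taking a member of $\mathcal G_\omega$ in each ball that meets it, (F3) gives $\ln|\mathcal N_{\omega,t}|\lesssim1+d_\omega\ln(e/\alpha)$.

Draw $(\omega,A)\sim Q'$ and let $A_{t+1}$ be a member of $\mathcal N_{\omega,t}$ nearest to $A$. At the end, put

$$U=\Big\{z\in V:\sum_{t\le k}A_t(z)\le\lambda\Big\}.$$

Let $\Pi$ be the law of this set when each step instead draws $\omega\sim P$ and then $A_{t+1}$ uniformly from $\mathcal N_{\omega,t}$. One step contributes at most $\mathrm{KL}(Q_\Omega\|P)+\mathbf E\ln|\mathcal N_{\omega,t}|\lesssim K\ln(e/\alpha)$ to the divergence. The chain rule and data processing give (i). Markov's inequality gives $\nu(V\setminus U)\le\lambda^{-1}\sum_t\nu(A_t)$, and (ii) follows.

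For (iii), let $\Lambda'=V\setminus\Lambda$ and $\Phi_t=\sum_{z\in\Lambda'}\ln(1+e^{X_t(z)})$. For $a\in\{0,1\}$ we have $e^{\beta-a}-1\le2\beta-a/2$. Therefore

$$\Phi_{t+1}-\Phi_t\le\sum_{z\in\Lambda'}w_t(z)\big(e^{\beta-A_{t+1}(z)}-1\big)\le\frac\alpha{16}w_t(\Lambda')-\frac12w_t(A_{t+1}\cap\Lambda').$$

Given the past, the expectation of $w_t(A_{t+1}\cap\Lambda')$ is at least

$$\frac\alpha4w_t(\Lambda')-\gamma w_t(V)\ge\frac\alpha8w_t(\Lambda')-\gamma|\Lambda|.$$

Hence $\mathbf E\Phi_k\le me^{-\lambda}+k\gamma|\Lambda|/2\le me^{-\lambda}+\lambda\alpha^4|\Lambda|$. Every $z\in U$ has $X_k(z)\ge\lambda$, so $\Phi_k\ge\lambda|U\setminus\Lambda|$. $\blacksquare$

The next theorem assembles the three parts. Its important feature is that the bound in (a) holds for the *sum* over the accuracies.

**Theorem 5** *Fix $K,\lambda\ge1$, a 1-Lipschitz function $\psi:\mathbb R\to\mathbb R$, a set $\mathcal I$ of at most $\lambda$ nonnegative integers, and real thresholds $(u_i)_{i\in\mathcal I}$. There are distributions $(\Pi_i)_{i\in\mathcal I}$ on subsets of $Z$ with the following property. Let $Q\in\mathcal Q_K$, let $f=\psi(W_Q)$, and let $\nu$ be a probability on $Z$ with $\max_z\nu(z)\le e^\lambda/m$. Then there are random sets $(U_i)_{i\in\mathcal I}$ such that*

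* *(a) $\sum_{i\in\mathcal I}4^{-i}\,\mathrm{KL}(U_i\|\Pi_i)\lesssim K\lambda$;*
* *(b) the set of missed points $M=\bigcup_{i\in\mathcal I}\big(\{f>u_i+2^{-i}\}\setminus U_i\big)$ satisfies $\mathbf E\,\nu(M)\le1/16$;*
* *(c) $\mathbf E\,|U_i\cap\{f\le u_i\}|\le16^{-i}\,|\{f>u_i\}|+2me^{-\lambda}$ for every $i\in\mathcal I$.*

**Proof.** *Step 1: the chain.* Draw $z_1,z_2,\dots$ independently from $\nu$. For $\ell\ge0$, let $k_\ell=\lceil c_0K\rceil3^\ell$, where $c_0\geq1$ is a universal constant chosen below. Order the subsets of $Z$ once and for all. Let $\pi_\ell=\pi_\ell(\omega,h)$ be the first member of $\mathcal H_\omega$ that agrees with $h$ on $z_1,\dots,z_{k_\ell}$. Put

$$\mathcal G_{\omega,\ell}=\{h\triangle\pi_\ell(\omega,h):h\in\mathcal H_\omega\},\qquad g_\ell(z)=Q(z\in h\triangle\pi_\ell).$$

The first $k_\ell$ points miss every member of $\mathcal G_{\omega,\ell}$. Apply (F1) and (F2) to the class of all symmetric differences of $\mathcal H_\omega$. The largest $\nu$-measure in $\mathcal G_{\omega,\ell}$ then has expectation $\lesssim(K+d_\omega\ln(2k_\ell/K))/k_\ell$. Since $\mathbf E_{Q_\Omega}d_\omega\le K$, a large enough $c_0$ ensures, for all $\ell$,

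$$\mathbf E\sum_z\nu(z)g_\ell(z)\le\mathbf E\mathop{\mathbf E}_{\omega\sim Q_\Omega}\max_{A\in\mathcal G_{\omega,\ell}}\nu(A)\le10^{-5}(2/5)^\ell. \tag{2}$$

Let $\pi_{-1}=\emptyset$. The links of the chain are $A_\ell^+=\pi_\ell\setminus\pi_{\ell-1}$ and $A_\ell^-=\pi_{\ell-1}\setminus\pi_\ell$. Let $Q_\ell^\pm$ be their laws under $Q$, and let $p_\ell^\pm(z)=Q(z\in A_\ell^\pm)$. By telescoping,

$$\Big|W_Q-\sum_{\ell\le i}(p_\ell^+-p_\ell^-)\Big|\le g_i. \tag{3}$$

Let $M_0$ be the set of points where $p_\ell^++p_\ell^->2^{-\ell}$ for some $\ell$. This cannot occur for $\ell=0$. For $\ell\ge1$ we have $p_\ell^++p_\ell^-\le g_\ell+g_{\ell-1}$. So (2) and Markov's inequality give

$$\mathbf E\,\nu(M_0)\le\tfrac72\cdot10^{-5}\sum_{\ell\ge1}(4/5)^\ell=14\cdot10^{-5}. \tag{4}$$

The links $A_\ell^\pm$ are determined by $\omega$ and the trace of $h$ on the first $k_\ell$ points. Let $P_\ell^\pm$ be their laws when $\omega\sim P$ and this trace is uniform among the traces of $\mathcal H_\omega$. By data processing and (F1),

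$$\mathrm{KL}(Q_\ell^\pm\|P_\ell^\pm)\le\mathrm{KL}(Q_\Omega\|P)+K+K\ln(k_\ell/K)\lesssim(\ell+1)K.$$

*Step 2: the descents.* For each $\ell$ and each sign, apply the updates of Lemma 3 with target $Q_\ell^\pm$, starting point $P_\ell^\pm$ and $v=2^{-\ell}$. This descent runs through phases $i=\ell,\ell+1,\dots$ without restarting. Phase $i$ uses

$$\eta=2^{-i}(3/2)^\ell/96\le1/96.$$

Put $\zeta_\ell=2^{-\ell}e^{-2\lambda}/200$. While more than $\zeta_\ell m$ points are wrong, update at a uniformly chosen wrong point. Otherwise, end the phase.

Let $T_{i,\ell}^\pm$ be the number of updates in phase $i$. Each one gains at least $\eta^2v=4^{-i}(9/8)^\ell/96^2$, so

$$\sum_{i\ge\ell}4^{-i}\,T_{i,\ell}^\pm\lesssim(\ell+1)(8/9)^\ell K. \tag{5}$$

Now fix $i\in\mathcal I$ and put $\alpha=2^{-i}$. For $\ell\le i$, let $\widetilde p_\ell^\pm$ be the estimates at the end of phase $i$. Let $E_i$ be the set of points that are then wrong for at least one of these descents. We have

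$$|E_i|\le me^{-2\lambda}/50,\qquad\nu(E_i)\le e^{-\lambda}/50. \tag{6}$$

Call $z$ *trusted* if $\widetilde p_\ell^\pm(z)\le2^{1-\ell}$ for all $\ell\le i$ and both signs. Every $z\notin E_i\cup M_0$ is trusted, because there $\widetilde p_\ell^\pm\le2^{-\ell}(1+\eta)/(1-\eta)$. At a trusted point outside $E_i$,

$$|p_\ell^\pm-\widetilde p_\ell^\pm|\le3\eta2^{-\ell}=\alpha(3/4)^\ell/32.$$

Let $\widetilde W_i=\sum_{\ell\le i}(\widetilde p_\ell^+-\widetilde p_\ell^-)$. By (3), $|f-\psi(\widetilde W_i)|\le\alpha/4+g_i$ at such a point. Define

$$V_i=\{z\text{ trusted}:\psi(\widetilde W_i(z))>u_i+\alpha/2\}.$$

For every $z\notin E_i$ with $g_i(z)\le\alpha/4$, we obtain two implications:

$$\big(z\notin M_0\text{ and }f(z)>u_i+\alpha\big)\Rightarrow z\in V_i,\qquad\quad z\in V_i\Rightarrow f(z)>u_i. \tag{7}$$

*Step 3: the filter.* Conditionally on Steps 1 and 2, apply Lemma 4 to $V_i$, $\alpha$, $\lambda$, the classes $\mathcal G_{\omega,i}$, and the law $Q'$ of $(\omega,h\triangle\pi_i)$. Call the result $U_i$. By (7),

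$$M\subseteq M_0\cup\bigcup_{i\in\mathcal I}\Big(E_i\cup\{g_i>2^{-i}/4\}\cup(V_i\setminus U_i)\Big).$$

Using (2), (4), (6) and Lemma 4(ii), we get

$$\mathbf E\,\nu(M)\le14\cdot10^{-5}+\frac{\lambda e^{-\lambda}}{50}+(4+128)\,10^{-5}\sum_{i\ge0}(4/5)^i<\frac1{16}.$$

This proves (b). By (7) again, the set $\Lambda$ of Lemma 4 lies in $\{f>u_i\}\cup E_i$. Hence $U_i\cap\{f\le u_i\}\subseteq(U_i\setminus\Lambda)\cup E_i$, and (c) follows from (6) and Lemma 4(iii).

*Step 4: the cost.* Consider the record made of $z_1,\dots,z_{k_i}$ and of the points and signs of the updates in phases up to $i$, for the descents with $\ell\le i$. This record determines the classes $\mathcal G_{\omega,i}$, the starting points $P_\ell^\pm$, the estimates $\widetilde p_\ell^\pm$ and the set $V_i$, *without reference to $Q$ or $\nu$*.

Define $\Pi_i$ by generating a record blindly. Draw the $k_i$ points uniformly. At each moment of each phase, choose uniformly among "end the phase", "$+$" and "$-$". In the last two cases, update at a uniform point of $Z$. Then form $V_i$ and the classes $\mathcal G_{\omega,i}$, and draw from the corresponding distribution $\Pi$ of Lemma 4.

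Each sampled point adds at most $\lambda$ to the divergence. Each update or end of phase in descent $\ell$ adds at most $\ln(3/\zeta_\ell)\lesssim(\ell+1)\lambda$. The chain rule, data processing and Lemma 4(i) give

$$\mathrm{KL}(U_i\|\Pi_i)\lesssim3^iK\lambda+\lambda\sum_{\ell\le i,\,\pm}(\ell+1)\sum_{i'=\ell}^{i}\big(\mathbf E\,T_{i',\ell}^\pm+1\big)+(i+1)2^iK\lambda.$$

Multiply by $4^{-i}$ and sum over $i$. The first and last terms contribute $\lesssim K\lambda$. For the middle term, use $\sum_{i\ge i'}4^{-i}=\frac43\,4^{-i'}$ and (5). Its contribution is

$$\lesssim\lambda\sum_{\ell\ge0}(\ell+1)\big[(\ell+1)(8/9)^\ell K+4^{-\ell}\big]\lesssim K\lambda.$$

This proves (a). $\blacksquare$

## 4 A New PAC-Bayes Theorem

For $b\in(0,1]$ and $v\ge0$, let

$$\Delta_{Q,b}(v)\stackrel{\rm def}{=}\sqrt{\frac1m\left[K_Q\ln\Big(e+\frac{b^2}{v+K_Q/m}\Big)+b^2\ln\frac1\delta\right]}.$$

This quantity is nonincreasing in $v$. It changes by at most a constant factor when $b$, $K_Q$ or $v+K_Q/m$ does. Our main result is the following.

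**Theorem 6** *There is a universal constant $c$ such that the following holds. For any $D$, any families and prior as in Definition 2, any $b,\delta\in(0,1]$, and any 1-Lipschitz $\psi:\mathbb R\to[0,b]$,*

$$\Pr_{S\sim D^m}\Big(\forall Q,\ \forall t\in[0,1]:\ \big|\,\|f\|_D-\|f\|_S\big|\le c\,\Delta_{Q,b}\big(\max\{\|f\|_D^2,\|f\|_S^2\}\big)\Big)\ge1-\delta,$$

*where $f=\psi(W_Q-t)$.*

The proof uses a change of measure and a bound on a local Rademacher average. Both concern a fixed set $Z$ of $m$ examples.

**Lemma 7** *Let $(Y_a)$ be suprema of radii $\varrho_a$, built on the same signs $\varepsilon$, and let $\Pi$ be a distribution on the indices $a$. There is $\Xi=\Xi(\varepsilon)\ge0$ with $\mathbf E\,\Xi\le1$ such that, for every $\varepsilon$ and every distribution $\Pi'$,*

$$\mathop{\mathbf E}_{a\sim\Pi'}Y_a\le\mathop{\mathbf E}_{a\sim\Pi'}\mathbf E_\varepsilon Y_a+4\sqrt{\big(\mathrm{KL}(\Pi'\|\Pi)+\Xi\big)\mathop{\mathbf E}_{a\sim\Pi'}\varrho_a^2}\,.$$

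**Proof.** Let $\xi_a=(Y_a-\mathbf E_\varepsilon Y_a)_+/\varrho_a$, with $\xi_a=0$ if $\varrho_a=0$. Integrating (F5) gives $\mathbf E_\varepsilon e^{\xi_a^2/16}\le2$. So $\Xi=\ln\mathbf E_{a\sim\Pi}e^{\xi_a^2/16}$ has mean at most $\ln2$. The Donsker-Varadhan inequality gives $\mathbf E_{\Pi'}\xi_a^2\le16(\mathrm{KL}(\Pi'\|\Pi)+\Xi)$. We conclude by Cauchy-Schwarz. $\blacksquare$

Apply this lemma to $Y_\omega=\max_{h\in\mathcal H_\omega}\sum_{z\in h\cap U}\varepsilon_z$, with $\Pi=P$ and $\Pi'=Q_\Omega$. Together with (F3) and (F4), it shows that, for every $U\subseteq Z$ and every $\kappa$-Lipschitz $\varphi$,

$$\mathbf E\sup_{Q\in\mathcal Q_K}\sum_{z\in U}\varepsilon_z\varphi(W_Q(z))\lesssim\kappa\sqrt{K|U|}. \tag{8}$$

**Proposition 8** *Let $0<s\le b\le1$ and $\lambda_0=\ln(eb^2/s^2)$, and let $\psi:\mathbb R\to[0,b]$ be 1-Lipschitz. Let $\mathcal F$ be the set of functions $f=\psi(W_Q)$ with $Q\in\mathcal Q_K$ and $\sum_zf(z)^2\le ms^2$. Then*

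$$\mathbf E\sup_{f\in\mathcal F}\sum_z\varepsilon_zf(z)^2\lesssim s\sqrt{mK\lambda_0}.$$

**Proof.** *Scales.* Let $\theta_j=2^{-j}$, let $\theta_*$ be the power of two in $(s/2,s]$, and let $\mathcal J=\{j:\theta_*\le\theta_j<b\}$. Then $|\mathcal J|\le2\lambda_0$. For $x\in[0,b]$,

$$x^2=\min(x,\theta_*)^2+\sum_{j\in\mathcal J}\varphi_j(x),\qquad\varphi_j(x)=\min\big(\max(x,\theta_j),2\theta_j\big)^2-\theta_j^2.$$

The first term is $2s$-Lipschitz, so by (8) it contributes $\lesssim s\sqrt{mK}$. The function $\varphi_j$ is $4\theta_j$-Lipschitz, takes values in $[0,3\theta_j^2]$, and vanishes on $[0,\theta_j]$.

*Reference distributions.* Theorem 5 may miss a sixteenth of the mass, so we apply it in rounds $r=1,2,\dots$ with increasing thresholds. For $r\ge0$, put $u_{r,j}=\theta_j(1-2^{-r-1})$. Round $r$ uses $\lambda_r=2\lambda_0+3r$ and, for each $j\in\mathcal J$, the index $i=j+r+1$ with threshold $u_{r-1,j}$. Note that $u_{r-1,j}+2^{-i}=u_{r,j}$.

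Call the resulting distributions $\Pi_{r,j}$. Let $\Pi'_{r,j}$ be the law of $U_r\setminus\bigcup_{r'<r}U_{r'}$, for independent sets $U_{r'}\sim\Pi_{r',j}$. None of these distributions depends on $f$ or $\varepsilon$.

*The sets for a given $f$.* Fix $f\in\mathcal F$. We construct deterministic weights $\rho_r$, starting from $\rho_0=f^2$, such that

$$0\le\rho_r\le f^2,\qquad\sum_z\rho_r(z)\le16^{-r}ms^2. \tag{9}$$

Given $\rho_{r-1}$, complete $16^{r-1}\rho_{r-1}/(ms^2)$ to a probability $\nu_r$ by adding a constant. Then $m\nu_r(z)\le16^{r-1}b^2/s^2+1\le e^{\lambda_r}$. Theorem 5 gives sets $U_{r,j}$ and a missed set $M_r$, which we draw independently of the other rounds. Put $\rho_r(z)=\rho_{r-1}(z)\Pr(z\in M_r)$. Part (b) of the theorem gives (9).

Let $U'_{r,j}=U_{r,j}\setminus\bigcup_{r'<r}U_{r',j}$, and put

$$n_{r,j}=\mathbf E|U'_{r,j}|,\qquad N_{r,j}=\mathrm{KL}(U'_{r,j}\|\Pi'_{r,j}).$$

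By independence and data processing, $N_{r,j}\le\sum_{r'\le r}\mathrm{KL}(U_{r',j}\|\Pi_{r',j})$. Part (a) therefore gives

$$\sum_j\theta_j^2N_{r,j}\lesssim\sum_{r'\le r}4^{r'+1}K\lambda_{r'}\lesssim r4^rK\lambda_0. \tag{10}$$

Suppose that $f(z)>u_{r-1,j}$ and that $z$ belongs to no $U_{r',j}$ with $r'<r$. Then $z\in M_1\cap\dots\cap M_{r-1}$, an event of probability $\rho_{r-1}(z)/f(z)^2$. Part (c) controls the points of $U_{r,j}$ with $f(z)\le u_{r-1,j}$. Since $u_{r-1,j}\ge\theta_j/2$,

$$n_{r,j}\le\sum_{z:f(z)>\theta_j/2}\Big(\frac{\rho_{r-1}(z)}{f(z)^2}+16^{-r}\Big)+2me^{-\lambda_r}.$$

We have $\sum_j\theta_j^2I(\theta_j<2f(z))\le6f(z)^2$, $\sum_j\theta_j^2\le2b^2$ and $e^{-\lambda_r}\le16^{-r}s^2/b^2$. With (9), these give

$$\sum_j\theta_j^2n_{r,j}\lesssim16^{-r}ms^2. \tag{11}$$

Moreover, $\rho_r\to0$. Hence each $z$ with $f(z)>\theta_j$ almost surely belongs to exactly one of the sets $U'_{r,j}$, $r\ge1$.

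*Summation.* For $U\subseteq Z$, let

$$Y_j(U)=\sup_{Q\in\mathcal Q_K}\sum_{z\in U}\varepsilon_z\varphi_j(\psi(W_Q(z))).$$

This supremum has radius $3\theta_j^2\sqrt{|U|}$, and its mean is $\lesssim\theta_j\sqrt{K|U|}$ by (8). Apply Lemma 7 with index $U$ and distribution $\Pi'_{r,j}$. It provides variables $\Xi_{r,j}(\varepsilon)$ that do not depend on $f$. For every $\varepsilon$, with expectations taken over the random sets only,

$$\sum_z\varepsilon_z\varphi_j(f(z))=\sum_{r\ge1}\mathbf E\sum_{z\in U'_{r,j}}\varepsilon_z\varphi_j(f(z))\lesssim\sum_{r\ge1}\Big[\theta_j\sqrt{Kn_{r,j}}+\theta_j^2\sqrt{n_{r,j}(N_{r,j}+\Xi_{r,j})}\Big].$$

Sum over $j$, and apply Cauchy-Schwarz with (10), (11) and $|\mathcal J|\le2\lambda_0$:

$$\sum_j\sum_z\varepsilon_z\varphi_j(f(z))\lesssim s\sqrt m\sum_{r\ge1}4^{-r}\Big[\sqrt{K\lambda_0}+\Big(r4^rK\lambda_0+\sum_j\theta_j^2\,\Xi_{r,j}\Big)^{1/2}\Big].$$

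The right-hand side does not depend on $f$. Since $\mathbf E\sum_j\theta_j^2\Xi_{r,j}\le2$, its expectation is $\lesssim s\sqrt{mK\lambda_0}$. $\blacksquare$

**Proof of Theorem 6.** We first treat $t=0$, for an arbitrary $\psi$.

*Two samples.* Let $S=(z_i)$ and $S'=(z_i')$ be independent samples of size $m$. For $f=\psi(W_Q)$, put $a_f^2=(\|f\|_S^2+\|f\|_{S'}^2)/2$. For integers $k\ge1$ and $l\ge0$, let $s_l=b2^{-l}$, and consider the functions with $K_Q\le2^k$ and $a_f\le s_l$.

This class is unchanged when $z_i$ and $z_i'$ are exchanged. So the supremum of $m\big|\|f\|_S^2-\|f\|_{S'}^2\big|$ over it has the same law as the supremum of $\big|\sum_i\varepsilon_i(f(z_i)^2-f(z_i')^2)\big|$. Given the examples, the latter is controlled by the four suprema of $\pm\sum_i\varepsilon_if(z_i)^2$ and $\pm\sum_i\varepsilon_if(z_i')^2$.

Each of the four has radius $bs_l\sqrt{2m}$. By Proposition 8 with $s=\min(\sqrt2s_l,b)$, each has mean $\lesssim s_l\sqrt{m2^k(l+1)}$. Apply (F5) to each, with failure probability $\delta2^{-k-l}/16$, and note that $b^2(k+l+\ln16)\lesssim2^k(l+1)$. With probability at least $1-\delta/2$, for all $k,l$ and all $f$ in the corresponding class,

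$$\big|\|f\|_S^2-\|f\|_{S'}^2\big|\lesssim s_l\sqrt{\big(2^k(l+1)+b^2\ln(1/\delta)\big)/m}.$$

If $a_f^2>K_Q/m$, choose $k$ and $l$ with $K_Q\le2^k\le2K_Q$ and $a_f\le s_l<2a_f$. Dividing by $\|f\|_S+\|f\|_{S'}\ge a_f$ gives

$$\big|\|f\|_S-\|f\|_{S'}\big|\lesssim\Delta_{Q,b}(a_f^2). \tag{12}$$

If $a_f^2\le K_Q/m$, then (12) holds because both norms are at most $\sqrt{2K_Q/m}$. So (12) holds for all $Q$ with probability at least $1-\delta/2$.

*Removing the second sample.* Fix $S$ and $Q$. If $\|f\|_D>0$, then

$$\mathbf E_{S'}\big(\|f\|_{S'}-\|f\|_D\big)^2\le\frac{\mathbf{Var}(\|f\|_{S'}^2)}{\|f\|_D^2}\le\frac1m.$$

If $\|f\|_D=0$, the left-hand side vanishes. Thus $\big|\|f\|_{S'}-\|f\|_D\big|\le\sqrt{2/m}$ with probability at least $1/2$.

On that event, $v=\max\{\|f\|_D^2,\|f\|_S^2\}$ satisfies $v+K_Q/m\le5(a_f^2+K_Q/m)$. Then (12) implies $\big|\|f\|_S-\|f\|_D\big|\le c\,\Delta_{Q,b}(v)$ for a universal $c$. Consequently, if some $Q$ violates this last inequality on $S$, then (12) fails with conditional probability at least $1/2$. Such samples $S$ have probability at most $\delta$.

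*Uniformity in $t$.* We have used only that the error indicators of $\mathcal H_\omega$ form a class of $\{0,1\}$-valued functions of VC dimension at most $d_\omega$. Add the constant functions $0$ and $1$ to each class, which raises its dimension by at most 2.

Given $Q$ and $t$, draw $(\omega,h)\sim Q$. Keep $h$ with probability $1/2$, replace it by $1$ with probability $(1-t)/2$, and replace it by $0$ otherwise. The resulting posterior $Q^t$ has complexity at most $3K_Q$, and $2W_{Q^t}-1=W_Q-t$. The case already proved, applied to the 1-Lipschitz function $w\mapsto\psi(2w-1)/2$, gives the theorem. $\blacksquare$

## 5 PAC-Bayes Bounds for $\mathbf{Var}(W_Q)$, $C_Q$ and $R(B_Q)$

In this section, $c$ denotes a universal constant, the families and the prior are arbitrary, and

$$\Delta_Q\stackrel{\rm def}{=}\Delta_{Q,1}\big(\max\{\sigma_Q^2,\widehat\sigma_Q^2\}\big).$$

Since $\Delta_Q\le\Delta_{Q,1}(\widehat\sigma_Q^2)$, the first bound contains (1).

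**PAC-Bound 1** *For any $\delta\in(0,1]$,*

$$\Pr_{S\sim D^m}\Big(\forall Q:\ |\sigma_Q-\widehat\sigma_Q|\le c\,\Delta_Q\ \text{ and }\ |\tau_Q-\widehat\tau_Q|\le c\,\Delta_Q\Big)\ge1-\delta.$$

**Proof.** Apply Theorem 6 with $\psi(w)=\min(|w|,1)$. For every $t$, we have $\|W_Q-t\|_D\ge\sigma_Q$ and $\|W_Q-t\|_S\ge\widehat\sigma_Q$. So these two norms differ by at most $c\Delta_Q$ for all $t\in[0,1]$. Minimizing over $t$ gives the first claim, and $t=1/2$ gives the second. $\blacksquare$

The error on the variance is therefore of order $\widehat\sigma_Q\Delta_Q+\Delta_Q^2$. It decreases with the variance, which is what a quotient like $C_Q$ requires.

**PAC-Bound 2** *For any $\delta\in(0,1]$,*

$$\Pr_{S\sim D^m}\left(\forall Q:\ \Big|\sqrt{C_Q}-\sqrt{\widehat C_Q}\Big|\le\frac{c\,\Delta_Q}{\max\{\tau_Q,\widehat\tau_Q\}}\right)\ge1-\delta.$$

**Proof.** We have

$$\widehat\tau_Q\Big(\sqrt{C_Q}-\sqrt{\widehat C_Q}\Big)=\sqrt{C_Q}\,(\widehat\tau_Q-\tau_Q)+(\sigma_Q-\widehat\sigma_Q).$$

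The same identity holds with the true and empirical quantities exchanged. Use $C_Q,\widehat C_Q\le1$ and PAC-Bound 1. $\blacksquare$

At fixed accuracy and confidence, $C_Q$ can thus be estimated from $O(K_Q\tau_Q^{-2}\ln(e/\tau_Q))$ examples, with no unlabelled data. The supervised estimates of [2] need order $\mathrm{KL}(Q\|P)\,\tau_Q^{-4}$.

For the risk of the vote, a truncation makes the logarithm smaller still. We use the parametric form of the Chebychev-Cantelli inequality from [5].

**PAC-Bound 3** *Let $\kappa_Q=K_Q/(m\widehat\tau_Q^2)$. For any $\delta\in(0,1]$, with probability at least $1-\delta$, every $Q$ with $R_S(G_Q)<1/2$ satisfies*

$$\sqrt{R(B_Q)}\le\sqrt{\widehat C_Q}+c\sqrt{\kappa_Q\ln\Big(e+\frac1{\widehat C_Q+\kappa_Q}\Big)+\frac{\ln(1/\delta)}m}\,.$$

**Proof.** Apply Theorem 6 to $\psi_b(w)=\min(w_+,b)$ for all $b=2^{-k}$, $k\ge1$, with confidence parameters $\delta2^{-k}$. This union bound changes only the constant, because $b^2k\le1\le K_Q$.

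Let $\gamma=1/2-R_S(G_Q)$, so that $\widehat C_Q=1-\gamma^2/\widehat\tau_Q^2$. Put $\theta=\min(1/2,\widehat\tau_Q^2/\gamma)$, which is at least $\widehat\tau_Q$. Take the power of two $b\in[\theta,2\theta)$, and let $f=\psi_b(W_Q-1/2+\theta)$. The probability $p=\Pr_D(W_Q\ge1/2)$ satisfies $\theta^2p\le\|f\|_D^2$.

We also have $\|f\|_S^2\le\theta^2\widehat C_Q$. Indeed, if $\theta=\widehat\tau_Q^2/\gamma$, then

$$\|f\|_S^2\le\widehat\tau_Q^2-2\theta\gamma+\theta^2=\theta^2\widehat C_Q.$$

Otherwise $\theta=b=1/2$ and $\gamma\le2\widehat\tau_Q^2$. Then $f^2\le W_Q/2$, so $\|f\|_S^2\le\theta^2(1-2\gamma)\le\theta^2\widehat C_Q$.

If $p\le\widehat C_Q$, there is nothing to prove. If not, then $\|f\|_D^2\ge\theta^2\widehat C_Q$, and Theorem 6 gives

$$\sqrt p\le\sqrt{\widehat C_Q}+c\,\Delta_{Q,b}(\theta^2\widehat C_Q)/\theta.$$

This is the claim with $K_Q/(m\theta^2)\le\kappa_Q$ in place of $\kappa_Q$. To conclude, note that $x\mapsto x\ln(e+1/(\widehat C_Q+x))$ is increasing. $\blacksquare$

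The same argument applies to any $\theta\in(0,1/2]$, with the power of two $b\in(\theta/2,\theta]$ and $f=\psi_b(W_Q-1/2+b)$. It gives PAC-Bound 3 with $\theta$ in place of $\widehat\tau_Q$, and with the fraction of training margins below $2\theta$ in place of $\widehat C_Q$. Up to constants, this contains the margin bounds of [10] and [11].

Lacasse et al. argued that some degradation is unavoidable when $\tau_Q$ is small. The last result gives its exact order, and shows that the logarithm is needed. As in the lower bounds for margins [19], the posterior exploits the points that are underrepresented in the sample.

**Proposition 9** *(Optimality) Let $d\ge1$, $N\ge e^{54}$ and $m\ge dN\ln N$ be integers, and let $w\in[1/4,1/2]$. There is a problem with a single family, and another with singleton families, in which the following holds with probability at least $1/2$. Some $Q$ with $K_Q\le3d$ has*

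$$R(G_Q)=w+\frac{1-w}N,\qquad\sigma_Q^2=\frac{(1-w)^2}{N}\Big(1-\frac1N\Big),\qquad\sigma_Q-\widehat\sigma_Q\ge\frac1{34}\sqrt{\frac{d\ln N}m}.$$

*If $R(G_Q)<1/2$, this posterior also satisfies*

$$\sqrt{C_Q}-\sqrt{\widehat C_Q}\ge\frac{1-C_Q}{34\,\tau_Q}\sqrt{\frac{d\ln N}m}.$$

**Proof.** Let $D$ be uniform on $dN$ points, all labelled $+1$. For every set $A$ of $d$ points, we realize $W_Q=w+(1-w)I(\cdot\in A)$ in two ways.

* Take one family, made of the classifiers that err on at most $d$ points and of the classifier that always errs. Put weight $w$ on the latter, and weight $1-w$ on the classifier that errs exactly on $A$. Then $K_Q\le d+2$.
* Take all classifiers as singleton families. Let $P$ make independent errors with probability $w$, and let $Q$ be $P$ conditioned on erring throughout $A$. Then $K_Q\le1+d\ln4$.

Let $\mu=m/(dN)$ and $\eta^2=\ln N/(18\mu)$, so that $\eta\le1/2$ and $\eta^2\mu\ge3$. Under these conditions, a binomial variable with mean $\mu$ and success probability at most $1/2$ is at most $(1-\eta)\mu$ with probability at least $e^{-9\eta^2\mu}=N^{-1/2}$ [20].

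The number of points that occur at most $(1-\eta)\mu$ times in $S$ thus has mean at least $d\sqrt N$. Its variance is at most its mean, because multinomial counts are negatively associated [21]. By Chebychev's inequality, there are at least $d$ such points with probability at least $1/2$. Let $A$ consist of $d$ of them.

The true and empirical masses of $A$ are $p=1/N$ and $\widehat p\le(1-\eta)p$. Therefore

$$\sigma_Q-\widehat\sigma_Q=(1-w)\frac{(p-\widehat p)(1-p-\widehat p)}{\sqrt{p(1-p)}+\sqrt{\widehat p(1-\widehat p)}}\ge\frac{\eta\sqrt p}8\ge\frac1{34}\sqrt{\frac{d\ln N}m}.$$

For the last claim, let $\gamma=1/2-R(G_Q)$ and $F(x)=x/\sqrt{x^2+\gamma^2}$. Then $\sqrt{C_Q}=F(\sigma_Q)$. Since $R_S(G_Q)\le R(G_Q)$, we also have $\widehat C_Q^{1/2}\le F(\widehat\sigma_Q)$. On $[0,\sigma_Q]$, the derivative of $F$ is at least $\gamma^2/\tau_Q^3=(1-C_Q)/\tau_Q$. $\blacksquare$

In these examples, $\Delta_Q\lesssim\sqrt{d\ln N/m}$ at fixed confidence. So the bound on $\sigma_Q$ in PAC-Bound 1 is tight at every order of magnitude of the variance, from $(d/m)\ln(m/d)$ up to a constant. PAC-Bound 2 is tight on the same examples whenever $R(G_Q)<1/2$ and $C_Q$ stays away from 1.

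## 6 Conclusion

We have found the worst-case rate at which the empirical variance of the Gibbs error, and the empirical C-bound, converge uniformly over the posteriors. The rate has a single logarithm, whether the voters are measured by a Kullback-Leibler divergence, by a VC dimension, or by both. As the expected disagreement approaches $1/2$, the error on the C-bound grows like $1/\tau_Q$, up to that logarithm, instead of the $1/\tau_Q^2$ of the supervised bounds in [2].

The improvement concerns rates. Our constants are large and have not been optimized, so the bounds of [2, 3, 4, 5] may be numerically smaller on samples of moderate size. A version of Theorem 6 with small explicit constants remains to be found.
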